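# Tight Communication Bounds for Federated Saddle Point Optimization with Anchored Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication SCAFFOLD-type algorithms can save on strongly convex-concave problems with similar clients. Let $\kappa$ be the condition number and let $h=\zeta/(\mu\sqrt\epsilon)$ be the client heterogeneity measured against the target accuracy. The guarantee of Hou, Thekumparampil, Fanti and Oh for SCAFFOLD-Catalyst-S improves on Minibatch Mirror-prox only when $h<1$. We show that the true complexity is $\min\{\kappa,h^2\}$ rounds, up to logarithmic factors. The lower bound holds for any server-side acceleration within the span of the averaged messages, any Catalyst regularization, any number of local steps, and control variates that combine gradients from arbitrarily many server-chosen points. None of these devices beats the better of plain FedAvg-S and Minibatch Mirror-prox. In contrast, $\tilde O(h)$ rounds suffice when control variates are built from the clients' own iterates, and also when the problem is a minimization.

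**Table 1.** Rounds to reach $\mathbb E\|z'-z^*\|^2\le\epsilon$ with exact gradients, enough local steps and $h\ge1$. Logarithmic factors are omitted. Anchored methods are defined in Section 3.

| Federated algorithm | Communication complexity |
|---|---|
| *Convex optimization* | |
| An anchored method (Proposition 1) | $h$ |
| *Minimax optimization* | |
| Minibatch Mirror-prox [2] | $\kappa$ |
| FedAvg-S [1] | $\kappa h$ |
| SCAFFOLD-Catalyst-S [1] | $\kappa$ |
| FedAvg-S and SCAFFOLD-S (Theorem 1) | $h^2$ |
| ProxSkip, which is not anchored (Theorem 2) | $h$ |
| **Lower bound for all anchored methods (Theorem 3)** | $\min\{\kappa,h^2\}$ |

## 1. Introduction

In federated saddle point optimization, $n$ clients and a server solve
$$\min_x\max_y\ f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y),$$
and cost is measured in communication rounds. When the $f_i$ are close to one another, local computation should be able to replace communication.

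Hou et al. [1] pursued this by combining two tools. SCAFFOLD [3] corrects local steps using gradients at the last synchronized point, and Catalyst [4] accelerates at the server. With exact gradients and synchronization probability $p$, their SCAFFOLD-Catalyst-S uses
$$\tilde O\big(\min\{\kappa,\ p\kappa^2+\kappa h\}\big)$$
rounds. This is smaller than the $\tilde O(\kappa)$ of Minibatch Mirror-prox only if $h<1$. In that range each client's own saddle point is already within $\zeta/\mu<\sqrt\epsilon$ of the solution. The bound therefore shows no benefit from similarity when the clients actually have to collaborate.

One could hope to do better through a sharper analysis, a better outer loop, or better control variates. We show that a sharper analysis gives $\min\{\kappa,h^2\}$. No outer loop improves on this, and neither do control variates evaluated at points that the clients share.

### 1.1 Our Contributions

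- Our main result is a lower bound of $\tilde\Omega(\min\{\kappa,h^2\})$ rounds for *anchored* methods. This class contains SCAFFOLD-Catalyst-S with any regularization schedule, as well as damped, stale, averaged and extrapolated versions of its control variates.
- The bound is tight up to logarithms across the whole range of $\kappa$ and $h$, because FedAvg-S and SCAFFOLD-S already converge in $\tilde O(h^2)$ rounds.
- The bound separates the two kinds of control variate proposed in [3]. For $\kappa\ge h^2$, those computed at server points need $\tilde\Omega(h^2)$ rounds, while those computed along local trajectories need only $\tilde O(h)$.
- It also separates minimax optimization from minimization, where server acceleration alone gives $\tilde O(h)$.

## 2. Related Work

Algorithm-independent lower bounds for distributed minimization appear in [5, 6]. For saddle point problems, the closest results are $\Omega(\kappa\log(1/\epsilon))$ under unrestricted heterogeneity [7] and its analogue under Hessian similarity [8]. Recent work treats stochastic variational inequalities, mainly with identically distributed clients [9, 10]. An algorithm-independent bound must also hold for ProxSkip, so by Theorem 2 it cannot exceed $\tilde O(h)$ in our setting.

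On the algorithm-specific side, Sun and Wei [11] prove linear convergence for an anchored minimax method, FedGDA-GT. Tovmasyan et al. [12] prove sharp bounds for constant-stepsize SCAFFOLD in minimization under Hessian similarity. We know of no earlier lower bound beyond order $h$ that allows both drift correction and arbitrary server acceleration.

Our upper bounds use standard tools. Theorem 2 restarts ProxSkip [13, 14] and uses its Lyapunov function. A rate of this type is known for nonsmooth minimization [15]. Proposition 1 is the proximal-average argument of Yu [16].

The lower bound follows the zero-chain method [17], using a one-directional chain related to the shift operators of fixed-point lower bounds [18]. It also uses the binary indexed tree [19] and Krauss's idea of representing a monotone operator by a skew-symmetric saddle function [20]. The new ingredient is a way to stop local progress that no anchored correction can cancel.

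## 3. Preliminaries

Write $z=(x,y)$, $G_i=(\nabla_xf_i,-\nabla_yf_i)$ and $G=\frac1n\sum_iG_i$.

**Definition 1.** A *$(\mu,\beta,\zeta)$-instance* consists of $\mu$-strongly convex-concave functions $f_i$ whose mappings $G_i$ are $\beta$-Lipschitz and satisfy $\|G_i(z)-G_j(z)\|\le\zeta$ for all $i,j,z$.

These are the assumptions of [1], up to a factor of two in $\beta$. We set $\kappa=\beta/\mu$ and $h=\zeta/(\mu\sqrt\epsilon)>0$. Methods start at $0$, the saddle point satisfies $\|z^*\|\le D$, and $\epsilon\le D^2$. Gradients are exact, which only strengthens a lower bound. A tilde hides logarithms of $\kappa$, $h$ and $D^2/\epsilon$.

**Definition 2.** An *anchored method* maintains a subspace $V$ at the server, initially $\{0\}$. In each round, all clients start from a common point of $V$ and take any finite number of steps
$$z_i\leftarrow z_i-\gamma\Big(G_i(z_i)+\theta z_i-v-\sum_a b_a\big(G_i(\tilde z_a)-G(\tilde z_a)\big)\Big).\tag{1}$$
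Here $\theta\ge0$ and $0\le\gamma\le1/(\beta+\theta)$. The vector $v$ and the finitely many *anchors* $\tilde z_a$ lie in $V$, and the weights $b_a$ are real. These parameters are shared by the clients and may change at every step.

The server then replaces $V$ by the span of $V$, $G(V)$, and the averages $\frac1n\sum_iz_i$ and $\frac1n\sum_iG_i(z_i)$ at all local iterates of the round. The output is any point of $V$. All choices may be random, adaptive, and even dependent on the instance.

Minibatch methods take $\gamma=0$, and FedAvg-S uses no anchors. SCAFFOLD-S and FedGDA-GT use the last synchronized point as a single anchor of weight one. Catalyst with center $\bar z$ sets $v=\theta\bar z$. Every algorithm in [1] is thus anchored, and remains so after adding server momentum or extrapolation.

The definition excludes servers that use individual client messages, local solvers other than (1), and control variates that depend on a client's own iterates.

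## 4. Baselines

Proofs for this section are in Appendix A.

### 4.1 FedAvg-S and SCAFFOLD-S

Both algorithms use $\theta=0$ and $v=0$, and average the client iterates with probability $p$ after each step.

**Theorem 1.** *With a suitable stepsize, FedAvg-S and SCAFFOLD-S reach $\mathbb E\|z'-z^*\|^2\le\epsilon$ in*
$$O\big(1+(p\kappa^2+h^2)\log(2D^2/\epsilon)\big)$$
*expected rounds.*

For small $p$ this beats Minibatch Mirror-prox whenever $h\ll\sqrt\kappa$.

### 4.2 ProxSkip

In ProxSkip [13, 14], client $i$ keeps a vector $\phi_i$, initially zero, and computes $\hat z_i=z_i-\gamma(G_i(z_i)-\phi_i)$. With probability $1-p$, the clients set $z_i=\hat z_i$. Otherwise they move to the average $\bar z$ of the $\hat z_i$ and add $\frac p\gamma(\bar z-\hat z_i)$ to $\phi_i$. This is essentially Option II of SCAFFOLD with random synchronization.

**Theorem 2.** *With restarts and suitable $\gamma$ and $p$, ProxSkip reaches $\mathbb E\|z'-z^*\|^2\le\epsilon$ in $O(h+\log(2D^2/\epsilon))$ expected rounds.*

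### 4.3 Minimization

**Proposition 1.** *If there is no variable $y$, an anchored method that uses no anchors reaches $\|z'-z^*\|^2\le\epsilon$ in $\tilde O(1+h)$ rounds.*

## 5. A Lower Bound for Anchored Methods

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $n$ be even and suppose that $H:=\min\{\kappa,h^2\}\ge1/c$. Then there is a $(\mu,\beta,\zeta)$-instance with $\|z^*\|^2\le16\epsilon$ on which every run of every anchored method with at most*
$$\frac{cH}{\log^6H}$$
*rounds outputs a point with $\|z'-z^*\|^2\ge2\epsilon$.*

**Proof Sketch.** We build a monotone operator in variables $(u,s)$, where $u$ is a chain of $N\approx H$ coordinates that must be discovered in order. Half of the clients hold this operator, and the other half hold its reflection under $s\mapsto-s$. Averaging erases $s$, so every anchor has $s=0$.

The coordinates of $s$ act as tolls for advancing along the chain. Each toll belongs to a dyadic block of positions. A position lies in only $\log N$ blocks, which keeps the heterogeneity small. A gradient at an anchor involves only tolls whose blocks begin in the explored part of the chain or immediately after it. Control variates can manipulate those tolls freely, but cannot reach the later ones.

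The main difficulty is that a method could shift the cost of advancing onto the tolls it controls. We design the operator so that this also raises a later toll. Whenever unexplored coordinates are moving forward, one of $O(\log N)$ unreachable tolls grows exponentially. As a result, a round of any length reveals only $O(\log N)$ coordinates. Appendix B gives the full proof.

We can now compare with the baselines. SCAFFOLD-Catalyst-S attains $\tilde O(\kappa)$ by [1], and it attains $\tilde O(h^2)$ at $\theta=0$ by Theorem 1. Its optimally tuned complexity is therefore $\tilde\Theta(\min\{\kappa,h^2\})$, the best possible for an anchored method. Choosing between Minibatch Mirror-prox and FedAvg-S gives the same rate.

**Remark 1.** Hou et al. adopt the anchored form of SCAFFOLD as a simplification that should behave like the original. Under unrestricted heterogeneity, both forms lead to $\tilde O(\kappa)$ rounds [1, 14]. Theorems 2 and 3 show that they differ for $1\ll h\ll\kappa$, by a factor of $\min\{h,\kappa/h\}$ up to logarithms.

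## 6. Conclusion

We have characterized, up to logarithms, the communication complexity of anchored drift correction with server acceleration and exact gradients. It equals that of the better of two elementary baselines, while control variates computed along local trajectories can be quadratically faster. We have not optimized the logarithmic factors, and we leave open whether the span restriction on the server can be removed.

## Appendix A. Baselines

An overline denotes an average over clients. For $\gamma\le\mu/\beta^2$, the map $I-\gamma G_i$ multiplies squared distances by at most $1-2\gamma\mu+\gamma^2\beta^2\le1-\gamma\mu$.

Let $\hat z_i=z_i-\gamma(G_i(z_i)-\phi_i)$ with $\sum_i\phi_i=0$, and let $\bar z$ be the average of the $\hat z_i$. The vectors $r_i=G_i(z^*)-\phi_i$ sum to zero, and $\|\hat z_i-z^*+\gamma r_i\|^2\le(1-\gamma\mu)\|z_i-z^*\|^2$. Hence
$$\overline{\|\hat z_i-z^*\|^2}+2\gamma\,\overline{\langle r_i,\hat z_i-\bar z\rangle}\le(1-\gamma\mu)\,\overline{\|z_i-z^*\|^2}.\tag{2}$$

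**Proof of Theorem 1.** Here $\phi_i$ is $0$ or $G_i(\tilde z)-G(\tilde z)$, so $\|r_i\|\le2\zeta$ and $\|\phi_i-\phi_j\|\le\zeta$. Since $I-\gamma G_i$ is nonexpansive, the distance between two clients grows by at most $2\gamma\zeta$ per step. The expected number of steps since the last synchronization, including the current one, is at most $1/p$. So the inner-product term in (2) has expected absolute value at most $8\gamma^2\zeta^2/p$.

Averaging does not increase $\overline{\|z_i-z^*\|^2}$. After $T$ steps,
$$\mathbb E\,\overline{\|z_i-z^*\|^2}\le e^{-\gamma\mu T}D^2+\frac{8\gamma\zeta^2}{p\mu}.$$
Take $\gamma=\min\{\mu/\beta^2,\ p\mu\epsilon/(16\zeta^2)\}$ and $T=\lceil\log(2D^2/\epsilon)/(\gamma\mu)\rceil$, and output the final average. This uses $pT+1$ expected rounds. ∎

**Proof of Theorem 2.** Let $\Psi=\overline{\|z_i-z^*\|^2}+(\gamma/p)^2\,\overline{\|r_i\|^2}$. A synchronization lowers the first term by $\overline{\|\hat z_i-\bar z\|^2}$. It raises the second by the same amount plus $(2\gamma/p)\overline{\langle r_i,\hat z_i-\bar z\rangle}$. By (2), each step therefore lowers $\Psi$ by at least $\gamma\mu\,\overline{\|z_i-z^*\|^2}$ in expectation. The average $z'$ of all iterates over $T$ steps then satisfies
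$$\mathbb E\|z'-z^*\|^2\le\frac{D^2+\gamma^2\zeta^2/p^2}{\gamma\mu T},$$
provided the initial mean squared error is at most $D^2$.

Take $\gamma=\min\{\mu/\beta^2,D/\zeta\}$, $p=\gamma\zeta/D$ and $T=\lceil8/(\gamma\mu)\rceil$. The error is at most $D^2/4$ after at most $8\zeta/(\mu D)+2$ expected rounds. Restart from $z'$ with $D/2$ in place of $D$, and sum the geometric series. ∎

**Proof of Proposition 1.** Set $\theta=\mu h^2$. One round with $v=\theta z$ computes the average of the points $z_i=\mathrm{prox}_{f_i/\theta}(z)$ to any desired precision. This gives the gradient of the averaged Moreau envelope, whose condition number is at most $1+h^2$. Nesterov's method therefore comes within $\sqrt\epsilon/2$ of its minimizer $z_\theta$ in $\tilde O(1+h)$ rounds.

At $z=z_\theta$, the $z_i$ average to $z_\theta$ and $G_i(z_i)=\theta(z_\theta-z_i)$. With $\sigma^2=\overline{\|z_i-z_\theta\|^2}$,
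$$\mu\|z_\theta-z^*\|^2\le\overline{\langle G_i(z_i)-G_i(z^*),z_i-z^*\rangle}\le-\theta\sigma^2+\zeta\sigma\le\frac{\zeta^2}{4\theta}=\frac{\mu\epsilon}4.\qquad∎$$

## Appendix B. The Lower Bound

This appendix uses two self-contained facts, Lemmas 5 and 6, which are proved in Appendix C.

### B.1 The Instance

Fix an integer $J\ge40$ and set
$$N=2^J-1,\quad\eta=\frac1{16N},\quad\alpha=\frac1{4J},\quad\delta=\frac1{128J},\quad\Gamma=32J^2,\quad\ell=\frac{\Gamma^2}\delta.$$
Intervals of indices are sets of integers. For a vector $\nu$ we write $\nu(I)=\sum_{l\in I}\nu_l$, and $\mathbf 1_l$ is the $l$-th unit vector.

**The tree.** For $1\le e\le N$, let $2^i$ be the largest power of two dividing $e$, and give $e$ the parent $e^-=e-2^i$. This defines a tree on $[0,N]$ in which the subtree of $e$ is $T_e=[e,e+2^i)$. Both $T_e$ and $[e^-,e)$ are dyadic blocks, and each index lies in at most $J$ of the sets $T_e$. Put
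$$S_k=\{e:\ e^-\le k<e\}.$$
Then $|S_k|\le J$, and the sets $T_e$ with $e\in S_k$ partition $(k,N]$.

Let $\mathrm{lev}(l,l')$ be the number of $i\in[0,J)$ with $\lfloor l/2^i\rfloor\ne\lfloor l'/2^i\rfloor$. Define a matrix indexed by $[0,N]$:
$$M_{l,l'}=\begin{cases}\mathrm{lev}(l,l')&l\ge l',\\-3\,\mathrm{lev}(l,l')&l<l'.\end{cases}$$

**Auxiliary variables.** Let $\mathcal P_k$ be the polytope of probability vectors
$$\Big(1-\sum_{e\in S_k}\vartheta_e\Big)\omega+\sum_{e\in S_k}\vartheta_e\big(\alpha\mathbf 1_{e^-}+(1-\alpha)\mathbf 1_e\big),\tag{3}$$
where $0\le\vartheta_e\le\frac1{2J}$ and $\omega$ is a probability vector on $[k,N]$. Let $\mathcal C$ be the set of $\xi=(g,m,q,\nu)$ such that:

- $g$ and $m$ are probability vectors on $[0,N]$;
- $q=(q_0,\dots,q_{N-1})\ge0$ and $|q|:=\sum_kq_k\le2$;
- $\nu\in\sum_k(g_k+m_k)\mathcal P_k$.

This set is compact and convex, and $\nu$ always has total mass $2$. Informally, $g$ pushes the chain forward, $m$ and $q$ detect where $u$ decreases, and $\nu$ decides which tolls rise.

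**The operator.** Let $w=(u,s)\in\mathbb R^N\times\mathbb R^N$, with the conventions $u_0=1$ and $q_N=0$. Define the linear map
$$B\xi=\big((q_j-g_j)_{j=1}^N,\ (-\Gamma\nu(T_e))_{e=1}^N\big)$$
and the quantities
$$Y_k=m((k,N])+\tfrac12\sum_{k'\ge k}q_{k'},\qquad\pi_l=\Gamma\sum_{e:\,l\in T_e}s_e+\delta(M\nu)_l.$$
Let $A$ be the affine map of $\xi$ for which $A(\xi)-B^\top w$ has the following coordinates:
$$\begin{aligned}
g_0&:\ 0, & g_j&:\ j\eta+u_j-1+g([1,j])+\tfrac12|q|\quad(j\ge1),\\
m_l&:\ l\eta-q([0,l)), & q_k&:\ Y_k-u_k,\qquad\qquad\nu_l:\ \pi_l.
\end{aligned}$$

Let $Q$ be the linear part of $A$. Take $d=(g,m,q,\nu)\in\mathcal C-\mathcal C$, and put $a=g([1,N])$ and $b=\sum_kq_k$. The terms coupling $m$ and $q$ cancel, so
$$\langle Qd,d\rangle=\tfrac12\sum_{j\ge1}g_j^2+\tfrac14\|q\|^2+\big(\tfrac12a^2+\tfrac12ab+\tfrac14b^2\big)+\delta\langle M\nu,\nu\rangle\ge\frac{\|Bd\|^2}\ell.$$
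The inequality uses Lemma 6(c), $\ell\ge8$, and nonnegativity of the bracket. Lemma 5 now provides a convex-concave function $\Phi$.

**The clients.** Let $\rho(u,s)=(u,-s)$. Give each of the following functions to half of the clients:
$$f_+(x,y)=\Phi(x,y)+\tfrac\eta2\|x\|^2-\tfrac\eta2\|y\|^2,\qquad f_-(x,y)=f_+(\rho x,\rho y).$$
On $\mathcal C$ we have $\|B\xi\|\le3+2\Gamma\sqrt J$, so $\|G_\pm(z)-\eta z\|\le100J^{5/2}$ everywhere. This is therefore an $(\eta,\ \ell+\eta,\ 200J^{5/2})$-instance.

On the diagonal, Lemma 5 gives $G_+(w,w)=(F(w),F(w))$, where
$$F(w)=\eta w+B\xi\quad\text{and $\xi$ minimizes }\langle A(\xi)-B^\top w,\cdot\rangle\text{ over }\mathcal C.\tag{4}$$
Finally, define
$$U_K=\{(w,w):\ w=(u,0),\ u_j=0\text{ for }j>K\}.$$
By symmetry, on $U_N$ the mapping $G$ is the $u$-part of $G_+$, and $G_+-G$ is the $s$-part.

### B.2 Optimality Conditions

Fix $w$ and a corresponding $\xi$ from (4). Put $\underline\pi_k=\min_{l\ge k}\pi_l$ and $\hat\pi_e=\alpha\pi_{e^-}+(1-\alpha)\pi_e$. The cost of position $k$ is
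$$c_k:=k\eta+\min_{\nu'\in\mathcal P_k}\langle\pi,\nu'\rangle=k\eta+\underline\pi_k-\frac1{2J}\sum_{e\in S_k}(\underline\pi_k-\hat\pi_e)_+.$$
An element of $S_{k+1}\setminus S_k$ has parent $k+1$, so its term in $c_{k+1}$ vanishes. Each remaining positive part grows by at most $\underline\pi_{k+1}-\underline\pi_k\ge0$, and there are at most $J$ of them. Hence
$$c_{k+1}-c_k\ge\eta+\tfrac12(\underline\pi_{k+1}-\underline\pi_k).\tag{5}$$

Minimize first over $\nu$ in (4). This shows that $g$ is supported on the minimizers of
$$j\mapsto c_j+u_j-1+g([1,j])+\tfrac12|q|\cdot1_{\{j\ge1\}},\qquad0\le j\le N,\tag{6}$$
and that $m$ is supported on the minimizers of $l\mapsto c_l-q([0,l))$. We obtain four conditions.

**(O1)** If $t\ge1$ and $g_t>0$, then $u_k-u_t\ge c_t-c_k+g_t$ for $0\le k<t$, and $1-u_t\ge c_t-c_0+\frac12|q|$. In particular, $g_j\le(u_{j-1}-u_j-\eta)_+$ for all $j\ge1$.

**(O2)** If $m_l>0$, then $q([l,t))\le c_t-c_l$ for $t>l$. If also $l\ge1$, then $q_{l-1}\ge c_l-c_{l-1}>0$.

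**(O3)** There is a multiplier $\chi\ge0$, equal to zero if $|q|<2$, such that $Y_k+\chi\ge u_k$ for $0\le k<N$, with equality when $q_k>0$. Thus $q_k>0$ forces $u_k>0$, and $q_k\le2(u_k-u_{k+1})_+$ for $k\le N-2$.

**(O4)** We have $\nu=\sum_k(g_k+m_k)\nu^k$, where each $\nu^k$ of positive weight minimizes $\langle\pi,\cdot\rangle$ over $\mathcal P_k$. In its representation (3), $\omega$ is supported on $\{l\ge k:\pi_l=\underline\pi_k\}$. Moreover, $\vartheta_e=\frac1{2J}$ if $\underline\pi_k>\hat\pi_e$, and $\vartheta_e=0$ if $\underline\pi_k<\hat\pi_e$.

### B.3 The Solution and the Anchors

**Lemma 1.** *The saddle point lies in $U_N$, and its coordinates satisfy $\frac12\le u_j\le1$.*

*Proof.* For small $\gamma$, the contraction $I-\gamma G$ maps $U_N$ to itself, so $z^*\in U_N$. At this point $\eta u_j+q_j=g_j$ for $j\ge1$. If $u_j<0$, then $q_j=0$ by (O3), contradicting $g_j\ge0$. If $u_j>0$, then $g_j>0$, so $u_j\le1$ by (O1).

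Since $s=0$, Lemma 6(a) bounds the oscillation of $\pi$ by $8J\delta$. So $c_N-c_0\le N\eta+8J\delta=\frac18$.

If $q\ne0$, let $k$ be the first index with $q_k>0$. Then $m((k,N])<Y_k\le u_k\le1$, so $m_l>0$ for some $l\le k$. By (O2), $|q|\le c_N-c_l\le\frac18$.

It follows that $g([1,N])\le N\eta+|q|\le\frac3{16}$, so $g_0>0$ and $0$ minimizes (6). This gives $u_j\ge1-\frac18-\frac3{16}-\frac1{16}>\frac12$. ∎

**Lemma 2.** *If $K<N$ and $z\in U_K$, then $G(z)\in U_{K+1}$, and $G_+(z)-G(z)$ involves only the coordinates $s_1,\dots,s_{K+1}$.*

*Proof.* By (O1)–(O3), $q_j=0$ for $j>K$, and $g_j=m_j=0$ for $j>K+1$. This proves the first claim. Since $T_e\subseteq[e,N]$, the second follows once we show that $\nu_l=0$ for $l>K+1$.

Suppose $\nu_l>0$ for such an $l$. Then $\nu^k_l>0$ for some $k\le K+1$ of positive weight. As $s=0$, we have $\pi=\delta M\nu$. By Lemma 6(a), $\pi_l>\pi_{l-1}\ge\pi_k=\underline\pi_k$, so $\omega_l=0$ by (O4). Parents of elements of $S_k$ are at most $k$, so the only remaining possibility is $l\in S_k$ with $\vartheta_l>0$. But Lemma 6(b) and $\nu_l>0$ give $\hat\pi_l>\pi_k$, which forces $\vartheta_l=0$. ∎

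### B.4 Progress Raises a Toll

The next lemma makes no assumption on the coordinates of $u$ and $s$ before $t$. This is why arbitrary anchored corrections cannot evade it.

**Lemma 3.** *Let $1\le t<N$. Suppose that $g_t>0$, that $0\le u_k\le u_t$ for $k\ge t$, and that $s_e\ge0$ for $e\ge t$. Then some $e\in S_{t-1}$ satisfies*
$$\nu(T_e)\ge\frac{\eta+\Gamma s_e}{64J^3}.$$

*Proof.* **Step 1: a gap in cost.** For $e\ge t$, Lemma 6(a) gives
$$\pi_e-\pi_{e^-}\ge\Gamma s_e\ge0.\tag{7}$$
Let $Z=\{l\ge t:\pi_l=\underline\pi_t\}$ and $Z'=Z\cap S_{t-1}$. Each $l\in Z$ lies in $T_e$ for some $e\in S_{t-1}$. Applying (7) along the path from $e$ to $l$ shows that $e\in Z'$.

Choose $e_*\in Z'$ to maximize $\pi_e-\pi_{e^-}$, and call the maximum $W\ge0$. Then $\hat\pi_{e_*}=\underline\pi_t-\alpha W$. Let $r$ be the largest index below $t$ with $\underline\pi_r\le\hat\pi_{e_*}$. The index $e_*^-$ has this property, so $r$ exists and $r\ge e_*^-$. By (5),
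$$c_t-c_r\ge\eta+\frac{\alpha W}2\ge\frac{\eta+W}{8J}.\tag{8}$$

**Step 2: the gap carries mass.** We claim that
$$m((r,t])\ge\tfrac12(c_t-c_r).\tag{9}$$
By (O1) and $u_t\ge0$, we have $|q|<2$, so $\chi=0$.

We first check that $Y_t\le u_t$. If $q$ vanishes on $[t,N)$, then $Y_t=0$ by (O2). Otherwise, let $k\ge t$ be the first index with $q_k>0$. Then (O2) and (O3) give $Y_t=Y_k=u_k\le u_t$.

If $m$ vanishes on $[0,r]$, then (O1) gives $m((r,t])\ge1-Y_t\ge1-u_t\ge c_t-c_0$, and (9) follows.

Otherwise, let $l\le r$ be the largest index with $m_l>0$. By (O3), (O1) and (O2),
$$c_t-c_l\le u_l-u_t\le Y_l-Y_t=m((r,t])+\tfrac12q([l,t))\le m((r,t])+\tfrac12(c_t-c_l).$$
Since $c_l\le c_r$, this proves (9).

**Step 3: the mass reaches $Z$.** For $r<k<t$ we have $e_*\in S_k$ and $\underline\pi_k>\hat\pi_{e_*}$. If $m_k>0$, then by (O4) the vector $\nu^k$ puts mass at least $\frac{1-\alpha}{2J}\ge\frac1{4J}$ on $e_*\in Z$. If $m_t>0$, then $\nu^t$ puts mass at least $\frac12$ on $Z$ through $\omega$. Combining this with (8) and (9),
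$$\nu(Z)\ge\frac{m((r,t])}{4J}\ge\frac{\eta+W}{64J^2}.$$
The sets $T_e$ with $e\in Z'$ cover $Z$, and there are at most $J$ of them. One of them has $\nu(T_e)\ge(\eta+W)/(64J^3)$. Finally, $W\ge\Gamma s_e$ by (7) and the choice of $e_*$. ∎

### B.5 One Communication Round

**Lemma 4.** *Suppose $K+3J\le N/2$. If $V\subseteq U_K$ at the start of a round, then $V\subseteq U_{K+3J}$ at its end.*

*Proof.* By induction on (1), clients holding $f_+$ are at a point $(w,w)$ and the others are at $(\rho w,\rho w)$. Averaging iterates or gradient mappings therefore removes the $s$-part. In view of Lemma 2, it suffices to show that $u_j=g_j=q_j=0$ for $j>K+3J$ at every local iterate.

By Lemma 2, neither $v$ nor the correction in (1) affects $u_j$ for $j>K$ or $s_e$ for $e\ge K+2$. Put $\lambda=\theta+\eta$ and $\gamma'=\gamma/(1-\gamma\lambda)$. The stepsize condition $\gamma\le1/(\ell+\lambda)$ gives $0\le\gamma'\le1/\ell$. On these coordinates, a local step consists of two substeps:

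1. Add $\gamma'(g_j-q_j)$ to $u_j$ and $\gamma'\Gamma\nu(T_e)$ to $s_e$.
2. Multiply both by $1-\gamma\lambda\in(0,1]$.

Let $\mathcal I=\bigcup_{t=K+2}^{K+3J}S_{t-1}$. This set is contained in $[K+2,K+3J]\cup S_{K+3J}$, so $|\mathcal I|\le4J$. Define
$$X=\sum_{j\ge K+2}2^{j-K}u_j,\qquad\Sigma=\prod_{e\in\mathcal I}\min\Big\{1+\frac{\Gamma s_e}\eta,\ \frac{256J^3}\eta\Big\}^{1/|\mathcal I|}.$$
We maintain three invariants, all of which hold at the start of the round:

- **(I1)** $u_{K+1}\ge u_{K+2}\ge\dots\ge u_N$, and $u_j=0$ for $j>K+3J$.
- **(I2)** $s_e\ge0$ for $e\ge K+2$.
- **(I3)** $X+2\le2\Sigma$.

Since $J\ge40$, they imply $u_{K+3J}\le2^{-3J}\cdot512J^3/\eta\le\eta$. By (O1) and (O3), $g_j=q_j=0$ for $j>K+3J$, as required. It remains to show that both substeps preserve the invariants.

*First substep.* Invariant (I2) is immediate, and the $u_j$ with $j>K+3J$ stay zero. For $K<k<N$, (O1) and (O3) give $g_{k+1}+q_k\le3(u_k-u_{k+1})$. Since $3\gamma'\le1$, the difference $u_k-u_{k+1}$ stays nonnegative. This proves (I1).

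If $g_t=0$ for all $t\ge K+2$, then $X$ does not increase and $\Sigma$ does not decrease, so (I3) is preserved.

Otherwise $g_t>0$ for some $t\in[K+2,K+3J]$. We have $g_{K+2}\le1$ and $g_j\le u_{j-1}$ for $j>K+2$. So $X$ increases by at most $\gamma'(4+2X)$, and $X+2$ grows by a factor of at most $1+2\gamma'$.

In this case Lemma 3 applies. It gives $e\in\mathcal I$ with
$$\Gamma^2\nu(T_e)\ge16J(\eta+\Gamma s_e)\qquad\text{and}\qquad\eta+\Gamma s_e\le128J^3,$$
the second because $\nu(T_e)\le2$. As $16J\gamma'\le1$, the minimum indexed by $e$ in $\Sigma$ grows by a factor of at least $1+16J\gamma'$. Therefore $\Sigma$ grows by a factor of at least
$$(1+16J\gamma')^{1/(4J)}\ge e^{2\gamma'}\ge1+2\gamma'.$$
This proves (I3).

*Second substep.* Invariants (I1) and (I2) are clear. On the nonnegative orthant, $\Sigma$ is a geometric mean of positive concave functions, so it is concave, and $\Sigma(0)=1$. Thus $\Sigma(as)-1\ge a(\Sigma(s)-1)$ for $0\le a\le1$. Since $X$ is linear, the inequality $X\le2(\Sigma-1)$ is preserved. ∎

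### B.6 Proof of Theorem 3

Let $a^2=8\epsilon/N$ and replace $f_\pm(z)$ by $(\mu/\eta)\,a^2f_\pm(z/a)$. The new instance is $\mu$-strongly convex-concave. Its smoothness is $\mu(\ell+\eta)/\eta=O(\mu NJ^5)$, and its squared heterogeneity is at most $(200J^{5/2}\mu a/\eta)^2=O(\mu^2\epsilon NJ^5)$.

It is therefore a $(\mu,\beta,\zeta)$-instance whenever $NJ^5\le c'H$, for a universal $c'>0$. Take the largest such $J$. For sufficiently large $H$, we have $J\ge40$, $J=\Theta(\log H)$ and $N=\Theta(H/\log^5H)$.

Dividing iterates by $a$ turns an anchored run on the new instance into one on the original instance, with parameters $\gamma\mu/\eta$ and $\theta\eta/\mu$. The stepsize condition is preserved because $\beta\eta/\mu\ge\ell+\eta$.

By Lemma 4, after at most $N/(6J)=\Theta(H/\log^6H)$ rounds, the output has $u_j=0$ for all $j>N/2$, in both $x$ and $y$. Lemma 1 then gives
$$\|z'-z^*\|^2\ge2\cdot\frac N2\cdot\frac{a^2}4=2\epsilon,\qquad\|z^*\|^2\le2Na^2=16\epsilon.\qquad∎$$

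## Appendix C. Technical Lemmas

### C.1 From an Operator to a Saddle Function

**Lemma 5.** *Let $\mathcal C$ be nonempty, compact and convex, let $B$ be linear, and let $A$ be affine with linear part $Q$. Suppose $\langle Qd,d\rangle\ge\|Bd\|^2/\ell$ for all $d\in\mathcal C-\mathcal C$. Then*
$$\Phi(x,y)=\max_{\xi\in\mathcal C}\min_{\xi'\in\mathcal C}\ \langle B\xi,x\rangle-\langle B\xi',y\rangle-\Big\langle\xi-\xi',A\Big(\frac{\xi+\xi'}2\Big)\Big\rangle$$
*is convex-concave and continuously differentiable. Its gradient mapping is $\ell$-Lipschitz and takes values in $B\mathcal C\times B\mathcal C$. For every $w$, some $\xi\in\mathcal C$ minimizes $\langle A(\xi)-B^\top w,\cdot\rangle$ over $\mathcal C$, and the gradient mapping at $(w,w)$ equals $(B\xi,B\xi)$.*

*Proof.* Apart from linear and bilinear terms, the objective is $-\frac12\langle Q\xi,\xi\rangle+\frac12\langle Q\xi',\xi'\rangle$. It is thus concave-convex on $\mathcal C\times\mathcal C$ and has a saddle point $(\xi,\xi')$. The two orders of optimization show that $\Phi(\cdot,y)$ is convex with subgradient $B\xi$, and that $-\Phi(x,\cdot)$ is convex with subgradient $B\xi'$.

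Take saddle points for two inputs that differ by $(\Delta x,\Delta y)$, and let $(d,d')$ be their difference. Adding the optimality conditions gives
$$\langle Bd,\Delta x\rangle+\langle Bd',\Delta y\rangle\ge\langle Qd,d\rangle+\langle Qd',d'\rangle\ge\frac{\|Bd\|^2+\|Bd'\|^2}\ell.$$
So $(B\xi,B\xi')$ is uniquely determined and $\ell$-Lipschitz in $(x,y)$. A convex function with a continuous selection of subgradients is differentiable, so this pair is the gradient mapping.

A solution $\xi$ of the stated minimization condition exists by Brouwer's theorem applied to $\xi\mapsto\mathrm{Proj}_{\mathcal C}(\xi-A(\xi)+B^\top w)$. When $x=y=w$ and $\xi'=\xi$, the gradients of the objective in $\xi$ and $\xi'$ are $-(A(\xi)-B^\top w)$ and $A(\xi)-B^\top w$. Hence $(\xi,\xi)$ is a saddle point. ∎

### C.2 The Matrix $M$

**Lemma 6.** *The matrix of Section B.1 has the following properties.*

*(a) $M_{l,l'}$ lies in $[-3J,J]$ and is nondecreasing in $l$, and $M_{l,l}>M_{l-1,l}$.*

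*(b) If $e\in S_k$, then $\alpha M_{e^-,l'}+(1-\alpha)M_{e,l'}\ge M_{k,l'}$ for all $l'$, strictly when $l'=e$.*

*(c) If $\sum_ld_l=0$, then $\langle Md,d\rangle\ge\sum_ed(T_e)^2$.*

*Proof.* (a) The quantity $\mathrm{lev}(l,l')$ lies in $[0,J]$, vanishes only at $l=l'$, and does not decrease as $l$ moves away from $l'$.

(b) The difference between the two sides is
$$(1-\alpha)(M_{e,l'}-M_{k,l'})-\alpha(M_{k,l'}-M_{e^-,l'}).$$
The dyadic block $[e^-,e)$ contains $k$. Let its length be $2^i$.

If $l'$ is outside this block, then $M_{k,l'}=M_{e^-,l'}$. The claim, including strictness at $l'=e$, follows from (a).

If $l'$ is inside it, then $M_{e,l'}=i+1$, while $M_{k,l'}$ and $M_{e^-,l'}$ lie in $[-3i,i]$. The difference is at least $1-\alpha(1+4i)$, which is positive because $i\le J-1$.

(c) The symmetric part of $M$ is $-\mathrm{lev}$. Now $J-\mathrm{lev}(l,l')$ counts the dyadic blocks of length at most $2^{J-1}$ that contain both $l$ and $l'$. Since $\sum_ld_l=0$, it follows that $\langle Md,d\rangle$ is the sum of $d(I)^2$ over all dyadic blocks $I$ of those lengths. The sets $T_e$ are distinct blocks of this kind. ∎
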